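# Threshold Programs with Logarithmic and Square-Root Privacy Loss

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Proofs of differential privacy (DP) are easy to get wrong, as the many faulty variants of the Sparse Vector Technique show [7, 10]. Checking privacy automatically is undecidable in general [2]. One line of work therefore searches for coupling proofs [1, 3], and another looks for program models in which privacy is decidable. For automata that compare noisy queries with one stored threshold, Chadha, Sistla and Viswanathan [5] characterize privacy by graph conditions that do not involve the noise scales. Decidability extends to several thresholds when guards are conjunctions and the comparisons in a step share their noise [6].

Farzan, Li, Nikolov and Nittoor [9] connect the two lines. They show that **shift couplings** are complete for output-distinct programs with one threshold. They then introduce a multivariable model without the two restrictions of [6], state completeness for two thresholds, and conjecture it for more. They also suggest using coupling techniques to find privacy-violating inputs, as in auditing.

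We ask how much the failure of a coupling proof says about the true privacy loss. It can say very little, even for a single loop with a Boolean guard and independent noise in each comparison. We give four such programs, each with at most three thresholds. In all four, shift couplings have cost linear in the stream length $n$, while the true pure-DP losses are **bounded**, of order **$\log n$**, of order **$\sqrt n$**, and of order **$n$**. We also determine the growth rate for every symmetric guard on any number of thresholds.

These examples limit any method of finding counterexamples. One program is not private, yet its shortest violating stream is exponentially long in the loss to be exhibited. Another is private exactly when the scale of its threshold noise is at least twice that of its query noise. When it is not private, every violation needs an exponentially large input. Finally, we give a two-threshold program, with two loops, whose privacy also depends on its noise scales. Thus the graph characterization of [5] has no analogue for these programs.

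Our upper bounds charge the leakage of a step to its halting probability, an idea that also underlies target charging [8]. We then bound the total charge with shifts chosen after seeing the thresholds. Noise-dependent shifts are familiar from randomness alignment [11], but ours need not be injective or preserve the output. Apart from the multiscale construction in Section 6.2, our lower bounds squeeze a threshold between queries on both sides, as in [5, 7, 10]. Our square-root example resembles Between Thresholds [4] and the boundary wrapper of [8]. Those mechanisms reveal on which side each query falls and are analyzed under approximate DP. We know of no earlier tight intermediate growth rates for pure DP in these program models.

## 2 Our Model and Results

Fix $k\ge1$, a **guard** $\emptyset\ne G\subsetneq\{0,1\}^k$, and a **noise ratio** $r>0$. Write $\mathrm{Lap}(s)$ for the centered Laplace distribution of scale $s$. The program $M_{G,r}$, with parameter $\varepsilon$, works as follows.

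1. Read $m_1,\dots,m_k$ and store the thresholds $x_j=m_j+\mathrm{Lap}(1/(r\varepsilon))$.
2. For each further input $a_i$, draw $Z_{i1},\dots,Z_{ik}\sim\mathrm{Lap}(1/\varepsilon)$ and set $b_j=\mathbf 1[a_i+Z_{ij}\ge x_j]$. If $b\in G$, output $\bot$ and continue. Otherwise output $\top$ and halt.

All noise variables are independent. The program is output-distinct, since its output determines the transitions taken.

Two inputs are **adjacent** if they have the same length and differ by at most $1$ in every coordinate, including the $m_j$. The **privacy loss** $L(n)$ is the supremum of the log-ratio of the probabilities of an output, over adjacent inputs with at most $n$ queries $a_i$. It is the exact pure-DP parameter on such streams. We define $L(n,R)$ in the same way, with the restriction $|a_i|\le R/\varepsilon$ on both streams. A program is **private** if $L(n)=O(\varepsilon)$ uniformly in $n$.

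Implicit constants depend only on the program, and $n$ and $R$ are sufficiently large. Upper bounds hold for all $\varepsilon>0$. Lower bounds on the loss are stated for $\varepsilon\le1$, and hold for larger $\varepsilon$ with the factor $\varepsilon$ removed.

A **shift coupling** for an output and a pair of adjacent inputs adds a constant to each noise variable. Almost every noise vector that produces the output on the first input must, once shifted, produce it on the second. The **cost** is the sum of the absolute shifts, each divided by its noise scale. The constants may depend on the output and on both entire inputs. A **shift coupling proof** is a family of such couplings, one for each output and adjacent pair, with bounded cost.

Call $G$ **unate** if it is increasing or decreasing in each coordinate.

**Proposition 2.1.** *$M_{G,r}$ has a shift coupling proof if and only if $G$ is unate. If $G$ is not unate, there are adjacent inputs for which every shift coupling for the output $\bot^n$ costs at least $\varepsilon(n-1)$.*

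Shift couplings thus give a linear bound for every non-unate guard. The true losses differ widely. We begin with guards that count how many thresholds are exceeded.

**Theorem 2.2.** *Let $G=\{\beta:\sum_j\beta_j\in S\}$, where $\emptyset\neq S\subsetneq\{0,\dots,k\}$, and let $r>0$. If $S$ is an interval of integers, then $M_{G,r}$ is private. Otherwise $L(n)=\Theta(\varepsilon\sqrt n)$.*

Such a guard is unate only when $S$ is an interval containing $0$ or $k$. For every $k\ge2$ we therefore get private programs with no shift coupling proof. With two thresholds, looping while $b_1\ne b_2$ is private, and looping while $b_1=b_2$ has loss $\Theta(\varepsilon\sqrt n)$.

Our next two examples use the set $U=\{100,011\}$ of patterns in which the first comparison is **outvoted**.

**Theorem 2.3.** *For $G=\{0,1\}^3\setminus U$ and every $r>0$, we have $L(n)=\Theta(\varepsilon\log n)$.*

**Theorem 2.4.** *$M_{U,r}$ is private if and only if $r\le1/2$. For $r>1/2$,*
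$$L(n)=\Theta(\varepsilon n)\qquad\text{and}\qquad L(n,R)=\Theta(\varepsilon\min\{n,\log R\}).$$

Inverting these bounds gives the size of the smallest counterexamples.

**Corollary 2.5.** *For large $K$, an adjacent pair that exhibits loss $K\varepsilon$ must have*

- *length $\Omega(K^2)$, for the non-private programs of Theorem 2.2;*
- *length $e^{\Omega(K)}$, for the programs of Theorem 2.3;*
- *a query of magnitude $e^{\Omega(K)}/\varepsilon$, whatever its length, for $M_{U,r}$ with $r>1/2$.*

*For $\varepsilon\le1$, each bound is tight up to its implicit constant.*

With two loops, privacy depends on the noise scales already for two thresholds. The program $T_d$ stores two thresholds as above. It then performs one **check** step, and halts unless $b=10$. Next it loops while $b\ne11$, then loops while $b_1=1$, and halts. Each step reads a new query, and distinct transitions have distinct outputs. The check uses noise of scale $1/(d\varepsilon)$, and all other noise has scale $1/\varepsilon$.

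**Theorem 2.6.** *$T_d$ is private for $d\ge4$, and has $L(n)=\Theta(\varepsilon n)$ for $0<d<1$.*

Compare $T_{1/2}$ with $T_4$, or $M_{U,1/4}$ with $M_{U,3/4}$. These pairs show that privacy is not determined by the control flow graph, the guards and the equalities among noise scales.

The extended abstract [9] does not write out its multivariable constraint system, which also includes "cross couplings", so the consequence for that system is conditional. Suppose its satisfiability does not depend on the numerical values of the noise scales, as is the case for one variable. Then, with independent noise as defined here, its completeness conjecture fails for three variables, and its two-variable theorem [9, Theorem 2.8] needs a further hypothesis. None of our theorems depends on this supposition.

We leave open whether some guard $G$ produces a growth rate other than $1$, $\log n$, $\sqrt n$ and $n$. We also do not know which rates arise when thresholds are reassigned inside loops.

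## 3 Bounding the Privacy Loss

*Proof of Proposition 2.1.* Suppose $G$ is unate. Shift each stored threshold by $1$ in the direction that favors $G$, and leave the noise of the $\bot$ steps unchanged. In a final $\top$ step, shift the noise so that every comparison is preserved. The cost is at most $2k(r+1)\varepsilon$.

Now suppose $G$ is neither increasing nor decreasing in coordinate $j$. A shift coupling changes each difference $y_{ij}=a_i+Z_{ij}-x_j$ by a constant $\delta_{ij}$. These differences have a positive joint density.

If $\delta_{ij}>0$, choose $\beta\in G$ with $\beta_j=0$ such that flipping bit $j$ leaves $G$. Take $y_{ij}\in(-\delta_{ij},0)$, and take the other differences of step $i$ to be very large in magnitude, with signs given by $\beta$. With positive probability this happens and the output is $\bot^n$, but the shifted run halts. The case $\delta_{ij}<0$ is symmetric, so $\delta_{ij}=0$ for all $i$.

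Take $m'=m$ and $a_i'=a_i+(-1)^i$. If $x_j$ is shifted by $\gamma$, then $Z_{ij}$ must be shifted by $\gamma-(-1)^i$. Any two consecutive steps therefore cost at least $2\varepsilon$. ∎

From now on we multiply all inputs and noise by $\varepsilon$. The query noise has scale $1$, the threshold noise has scale $1/r$, and adjacent inputs differ by at most $\varepsilon$. We write $\|\cdot\|$ for the $\ell_1$ norm and $t^+$ for $\max(t,0)$.

Let $F$ be the distribution function of $\mathrm{Lap}(1)$. Since $F'=\min(F,1-F)$, the log-odds $\log(F/(1-F))$ have derivative in $[1,2]$. Given a query $a$ and thresholds $x$, the bits $b_j$ are independent with means $\pi_j=F(a-x_j)$. Let $p_\beta(a,x)$ be the probability of the pattern $\beta$. Let $g=\sum_{\beta\in G}p_\beta$ be the probability of continuing, and let $h=1-g$. Define
$$c_\beta(a,x)=\sum_{j:\beta_j=1}(x_j-a)^++\sum_{j:\beta_j=0}(a-x_j)^+ .$$
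Then
$$2^{-k}e^{-c_\beta}\le p_\beta\le e^{-c_\beta}.\tag{1}$$
If $c_\beta=0$ and every threshold is at distance at least $\Delta$ from $a$, then
$$p_\beta\ge(1-e^{-\Delta}/2)^k\ge\exp(-ke^{-\Delta}).\tag{2}$$

Let $g_0,g_1$ be the probabilities of continuing given $b_j=0,1$. Then $|\partial g/\partial x_j|=\min(\pi_j,1-\pi_j)|g_1-g_0|$. This is at most $g$ and, by complementation, at most $h$. Hence $\log g$ and $\log h$ are $1$-Lipschitz in each $x_j$ and $k$-Lipschitz in $a$, and
$$|\partial_a\log g|\le k\min(1,h/g)\le2kh.\tag{3}$$

Fix an output. Let $i$ range over the queries answered by $\bot$, and let $z$ be the query answered by $\top$. The output has probability $P=\int\psi W\,dx$, where
$$\psi(x)=(r/2)^ke^{-r\|x-m\|}\,h(z,x),\qquad W(x)=\prod_i g(a_i,x).$$
The factor $h(z,x)$ is omitted if there is no $\top$. The function $\log\psi$ is $(r+1)$-Lipschitz. We write $\mathbb E$ for expectation under the density $\psi W/P$, and define the **total charge**
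$$H(x)=\sum_i h(a_i,x).$$

**Lemma 3.1.** *If $\mathbb EH\le B$ for all outputs and all inputs with at most $n$ queries, then $L(n)\le\varepsilon k(r+1+2B)$. If $\varepsilon\le 1$ and two such inputs at $\ell_\infty$ distance at most $D\ge1$ give some output a log-ratio $K\ge0$, then $L(n)\ge\varepsilon K/(2D)$. Both statements hold for $L(n,R)$ when the queries are restricted to $[-R,R]$.*

*Proof.* Changing $m$ and $z$ by at most $\varepsilon$ changes $\log\psi$ by at most $\varepsilon k(r+1)$. By (3),
$$\sum_i|\partial_{a_i}\log P|=\sum_i|\mathbb E\,\partial_a\log g(a_i,x)|\le2k\,\mathbb EH .$$
Integrating along the segment between the inputs proves the first statement. For the second, divide that segment into $\lceil D/\varepsilon\rceil\le2D/\varepsilon$ adjacent steps. ∎

In particular, $L(n)=O(\varepsilon n)$ always. To do better, we show that whenever $H(x)$ is large, some nearby thresholds make the output much more likely.

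**Lemma 3.2.** *(a) Let $V$ be a finite set of vectors of norm at most $D$. Suppose that for each $x$ there is $x'\in x+V$ with*
$$H(x)\le2\log\frac{W(x')}{W(x)}+B(x).\tag{4}$$
*Then $\mathbb EH\le2(r+1)D+2\log|V|+\mathbb EB$.*

*(b) If for each $x$, (4) holds for some $x'$ with $\|x'-x\|\le D$, then $\mathbb EH\le O(D+\log n)+\mathbb EB$.*

*Proof.* For $\xi\in V$,
$$\mathbb E\frac{W(x+\xi)}{W(x)}=\frac1P\int\psi(x-\xi)W(x)\,dx\le e^{(r+1)D}.$$
Bound the ratio in (4) by the sum of these ratios over $V$, and apply Jensen's inequality. This proves (a).

For (b), round each coordinate of $x'-x$ toward zero to a multiple of $1/n$. This changes $\log W(x')$ by at most $k$ and leaves at most $(2Dn+1)^k$ shifts, so (a) applies. ∎

Below, primes denote values at $x'$. Halving the odds of halting pays for the charge of a step:
$$\frac{h'}{g'}\le\frac h{2g}\quad\Longrightarrow\quad\frac g{g'}\le1-\frac h2\quad\Longrightarrow\quad h\le2\log\frac{g'}g.\tag{5}$$

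**Lemma 3.3.** *Suppose that every pattern agreeing with $\beta$ on a set $J$ of coordinates belongs to $G$. Obtain $x'$ by moving each $x_j$, $j\in J$, a distance $D$: down if $\beta_j=1$ and up if $\beta_j=0$. If $p_\beta(a,x)\ge2e^{-D}g(a,x)$, then $h\le2\log(g'/g)$ at the query $a$.*

*Proof.* The ratio $p_\gamma/p_\beta$ is a product of odds over the coordinates where $\gamma$ and $\beta$ differ. The move multiplies each factor in $J$ by at most $e^{-D}$ and fixes the others. Every $\gamma\notin G$ differs from $\beta$ somewhere in $J$. Thus $h'/g'\le h'/p'_\beta\le e^{-D}h/p_\beta\le h/(2g)$, and (5) applies. ∎

## 4 Counting Guards

We prove Theorem 2.2. Given $x$, relabel the thresholds so that $x_1\le\dots\le x_k$. Among patterns with $s$ ones, $1^s0^{k-s}$ maximizes $p_\beta$ and minimizes $c_\beta$, for every query.

**Intervals.** Let $S=[s,t]$, and let $J$ consist of the first $s$ and the last $k-t$ coordinates. For each query, a likeliest pattern of $G$ has the form $\beta=1^q0^{k-q}$ with $s\le q\le t$, and $p_\beta\ge2^{-k}g$. Lemma 3.3 applies with $D=(k+1)\log2$, and its shift is the same for all queries. Hence (4) holds with $B=0$ and $V=\{-D,0,D\}^k$. By Lemmas 3.1 and 3.2, the program is private.

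**The upper bound $O(\varepsilon\sqrt n)$.** Let $D=\sqrt n$, and split the thresholds into clusters at the gaps longer than $4D$. Call a cluster $x_{l+1},\dots,x_q$ *active* if $S\cap[l,q]\neq\emptyset$. For each active cluster, choose $s^*\in S\cap[l,q]$ and points
$$y^-\in[x_{l+1}-2D,\;x_{l+1}-D],\qquad y^+\in[x_q+D,\;x_q+2D]$$
such that $\sum_ie^{-|a_i-y^\pm|}\le2n/D$. Such points exist by averaging over each interval.

Move thresholds $l+1,\dots,s^*$ to $y^-$, and thresholds $s^*+1,\dots,q$ to $y^+$. Leave the inactive clusters in place. The result $x'$ is still sorted, and $\|x'-x\|=O(D)$. The *windows* $[y^-,y^+]$ are disjoint and meet no other cluster. Let $Y$ be the set of their endpoints, so $|Y|\le2k$. We claim that for every query $a$,
$$h\le\log(g'/g)+k\,e^{-\mathrm{dist}(a,Y)}.\tag{6}$$
Let $\nu$ be the number of thresholds with $x_j\le a$.

*Case 1: $a$ lies in a window, or $\nu\in S$.* In a window, the sorted pattern with $s^*$ ones has $c_\beta(a,x')=0$. Outside the windows, the same holds for the sorted pattern with $\nu$ ones, and the clusters of $x_\nu$ and $x_{\nu+1}$, where these exist, are active. In both situations every $x'_j$ is at distance at least $\mathrm{dist}(a,Y)$ from $a$. Now (6) follows from (2) and $h\le-\log g$.

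*Case 2: $a$ lies outside the windows and $\nu\notin S$.* The minimum of $c_\beta(a,x)$ over $G$ is attained at $\beta=1^s0^{k-s}$, where $s$ is the nearest element of $S$ below or above $\nu$. By symmetry assume $s<\nu$, so that $c_\beta=\sum_{j=s+1}^{\nu}(a-x_j)$.

No threshold crosses $a$ during the move. An active cluster containing one of $x_{s+1},\dots,x_\nu$ has its window to the left of $a$. Its choice therefore satisfies $s^*\le\nu$, and hence $s^*\le s$. So each of these thresholds stays fixed or moves right. The cluster of $x_{s+1}$ is active, so $x_{s+1}$ moves right by at least $D$. Thus $c_\beta$ drops by at least $D$, and (1) gives $\log(g'/g)\ge D-k\log4\ge1\ge h$.

Summing (6) gives $H(x)\le\log(W(x')/W(x))+4k^2n/D$. Since $H\le 2H$, this implies (4) with $B=O(\sqrt n)$. Lemmas 3.1 and 3.2(b) give the bound.

**The lower bound $\Omega(\varepsilon\sqrt n)$.** Choose consecutive elements $s<s'$ of $S$ with $q=s'-s\ge2$. Send $s$ of the $m_j$ to $-\infty$ and $k-s'$ of them to $+\infty$, and set the rest to $0$. For any fixed stream, the output probabilities converge to those of the $q$-threshold program with guard $\{0^q,1^q\}$ and $m=0$. It suffices to treat that program.

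Take the largest integer $K$ with $2K(K+1)\le n$. Consider the stream with $K$ copies of each of $T+j$ and $-T-j$, for $j=0,\dots,K$. Let $P_T$ be the probability that all its answers are $\bot$.

Suppose $T=0$ and $|x_1|\le K$. Then at least $K$ queries lie within $1/2$ of $x_1$. Each has $h\ge\Pr[b_1\ne b_2]\ge\min(\pi_1,1-\pi_1)>0.3$. Therefore
$$P_0\le0.7^K+e^{-rK}\le2e^{-cK},\qquad c=\min(r,0.3).$$
For $T\ge1$, restricting to $x\in[-1,1]^q$ and using (2) gives
$$P_T\ge(1-e^{-r})^q\exp(-4qKe^{1-T}).$$
Choose a constant $T$ with $4qe^{1-T}\le c/2$. The two streams are at distance $T$, and $\log(P_T/P_0)=\Omega(\sqrt n)$. Lemma 3.1 completes the proof. ∎

## 5 Logarithmic Loss

In this section and the next, write $x=(u,v,w)$. The set $U$ has two symmetries. One exchanges $v$ and $w$. The other, *reflection*, negates all inputs and thresholds and complements all patterns.

We prove Theorem 2.3, where $h=p_{100}+p_{011}$.

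**Upper bound.** Let $D=\log n$, and assume $v\le w$.

*Case 1: $v-2D\le u\le w+2D$.* Take $x'=(u,v-4D,w+4D)$. For every query, $c'_{100}\ge u-v'\ge2D$ and $c'_{011}\ge w'-u\ge2D$. Hence $h'\le2/n^2$ and $W(x')\ge1/2$. It follows that
$$H(x)\le-\log W(x)\le\log(W(x')/W(x))+\log2 .$$

*Case 2: $u<v-2D$.* Take $x'=(u+1,v-1,w-1)$, and let $\tilde g=1-p_{100}$. The move multiplies each ratio $p_\gamma/p_{100}$, $\gamma\ne100$, by at least $e$. So (5) gives $1-\tilde g\le2\log(\tilde g'/\tilde g)$.

At both $x$ and $x'$,
$$p_{011}\le\Pr[b_1=0]\,\Pr[b_2=1]\le e^{2-2D}.$$
The smaller of the two factors is at most $e/n$, and each is at most $\tilde g$. Thus $p_{011}\le(e/n)\tilde g$ at both points. Since $g=\tilde g-p_{011}$, we obtain $h\le2\log(g'/g)+O(1/n)$.

The remaining case, $u>w+2D$, is the reflection of Case 2. In every case (4) holds with $B=O(1)$ and $\|x'-x\|=O(\log n)$. Lemmas 3.1 and 3.2(b) give $L(n)=O(\varepsilon\log n)$.

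**Lower bound.** We may assume $n$ is even. Take $m=0$ and $n/2$ copies of each of $T$ and $-T$. Let $P_T$ be the probability of $\bot^n$. For $x\in[-T,T]^3$, (1) gives
$$h(-T,x)+h(T,x)\ge\tfrac18\left(e^{-T-u}+e^{-T+u}\right)\ge\tfrac14e^{-T}.$$
Hence $P_T\le\exp(-ne^{-T}/8)+3e^{-rT}$. For $T=\log(n/\log n)$ and large $n$, this is at most $n^{-c}$, where $c=\frac12\min(r,1/8)$.

The guard contains $000$ and $111$. Restricting to $x\in[-1,1]^3$ and using (2) gives
$$P_{T+T_0}\ge(1-e^{-r})^3\exp(-3e^{1-T_0}\log n).$$
Choose a constant $T_0$ with $3e^{1-T_0}\le c/2$. Then $\log(P_{T+T_0}/P_T)=\Omega(\log n)$, and Lemma 3.1 applies. ∎

## 6 A Sharp Transition in the Noise Ratio

We prove Theorem 2.4. Here
$$g=\pi_1(1-\pi_2)(1-\pi_3)+(1-\pi_1)\pi_2\pi_3 .$$

### 6.1 Upper bounds

If $r\le1/2$, let $\kappa=1$. If $r>1/2$, assume that the queries lie in $[-R,R]$, and let $\kappa=1/(4\ell)$ with $\ell=\lfloor\log_2R\rfloor+1$. We show that $\mathbb EH=O(1/\kappa)$. With Lemma 3.1 and $H\le n$, this gives all the upper bounds.

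The images of $X=\{x:v\le w,\ 2u\le v+w\}$ under the symmetries cover $\mathbb R^3$. For $x\in X$, put $\theta=v+w-u$. Then
$$\theta\ge\max(u,v),\qquad|v-u|\le w-u,\qquad c_{100}-c_{011}=a-\theta .$$
Call a query $a_i$ **far** if $a_i>\theta+6$, and let $N(x)$ be the number of far queries.

**Reduction to far queries.** For a query that is not far, (1) gives $g\le(1+8e^6)p_{100}$. Lemma 3.3 then applies with $\beta=100$, $J=\{1,2,3\}$ and the shift $\xi=(-9,9,9)$. For a far query, this shift lowers $\log g$ by at most $27$. Thus (4) holds on $X$ with $B=55N$.

On the images of $X$ it holds with the shift $\pm\xi$ and the correspondingly defined $N$. The set of admissible inputs is closed under the symmetries. By Lemma 3.2(a), it is enough to prove $\mathbb E[N\mathbf 1_X]=O(1/\kappa)$ for all admissible inputs.

**Raising two thresholds.** Define the *depth* of a far query $a$ to be $c_{011}(a,x)=\max(a,w)-u$. List the depths as $d_1\le\dots\le d_N$. Each is at least $\max(6,w-u)$, and a far query of depth $d$ has $g\le2e^{-d}$.

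Fix $j\le N$ and put $y=u+d_j\ge w$. Let $x'=(u,v',w')$ be any point with $v',w'\in[y,y+1]$. We compare the factors of $\psi W$ at $x$ and at $x'$.

1. *No factor of $W$ decreases.* We have $\partial g/\partial\pi_2=\pi_3-\pi_1\le0$ because $u\le w$. So raising $v$ to $v'$ does not decrease $g$. After that, $\partial g/\partial\pi_3=\pi_2-\pi_1\le0$ because $u\le v'$. So raising $w$ does not decrease $g$ either.
2. *The first $j$ far queries gain.* They lie in $[u,y]$, so $g'\ge1/8$. The $i$th of them has $\log(g'/g)\ge d_i-3$.
3. *The log-density of the thresholds falls by at most $r(2d_j+2)$.* Indeed, $\|x'-x\|\le2y+2-v-w\le2d_j+2$.
4. *The logarithm of $h(z,\cdot)$ falls by at most $\sigma_j+3$,* where $\zeta=z-u$ and $\sigma_j=\min(\zeta,d_j-\zeta)^+$. To see this, use $h\le1$ and $h'\ge\Pr[b_1=b_2]$. At $x'$, this probability is at least $1/4$ if $z\notin[u,v']$, and at least $\frac14e^{-\min(z-u,\,v'-z)}$ otherwise. If there is no $\top$, we set $\zeta=0$.

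Together these give
$$\log\frac{(\psi W)(x')}{(\psi W)(x)}\ge\Gamma_j-2r-3,\qquad\Gamma_j=\sum_{i\le j}(d_i-3)-2rd_j-\sigma_j .\tag{7}$$

**Choosing the depth.** We claim that if $\kappa N\ge4r+3$, then some $j$ satisfies
$$\Gamma_j\ge\kappa N+(w-u)/4-8.\tag{8}$$
We use throughout that $d_i-3\ge d_i/2$.

Suppose $r\le1/2$. If $\zeta\le d_{N-1}$, take $j=N$, so that $\sigma_j\le d_{N-1}$. Otherwise take $j=N-1$, so that $\sigma_j=0$. In both cases $2rd_j\le d_j$, and therefore
$$\Gamma_j\ge\sum_{i\le N-2}(d_i-3)-6\ge\frac{(N-2)d_1}2-6\ge N+\frac{d_1}4-8 .$$

Suppose $r>1/2$. Since $d_N-d_1\le2R$ and $d_1\ge6$, we have $d_N/d_1\le R$. Some interval $[2^td_1,2^{t+1}d_1)$ therefore contains at least $N/\ell=4\kappa N$ depths. Let $j$ be the last index in it. Since $\sigma_j\le d_j/2$,
$$\Gamma_j\ge\left(\kappa N-2r-\tfrac12\right)d_j\ge\frac{\kappa Nd_j}2\ge\kappa N+\frac{d_j}4 .$$
This proves (8).

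**Integration.** Let $X'=\{x\in X:\kappa N(x)\ge4r+3\}$, and let $I(u)=\iint(\psi W)(u,v',w')\,dv'\,dw'$. For $x\in X'$, combine (7) and (8) and average over the unit square of points $x'$. This gives
$$e^{\kappa N(x)}(\psi W)(x)\le e^{2r+11}\,e^{-(w-u)/4}\,I(u).$$
For fixed $u$, the integral of $e^{-(w-u)/4}$ over the region $|v-u|\le w-u$ is $32$. Also $\int I(u)\,du=P$. Hence $\mathbb E[e^{\kappa N}\mathbf 1_{X'}]\le32e^{2r+11}$, and so $\mathbb E[N\mathbf 1_X]=O(1/\kappa)$. ∎

### 6.2 Lower bound

Let $r>1/2$. We place pairs of queries $\pm t$ at geometrically increasing scales. Moving the thresholds away from $0$ will help substantially at only one scale, which is not enough to pay for the move.

Let $c(a,x)=\min(c_{100},c_{011})$, so that $g\le2e^{-c}$. Define
$$s_t(x)=2t-c(-t,x)-c(t,x),\qquad\sigma(x)=\max\{0,\ \min(-u,v,w),\ \min(u,-v,-w)\}.$$
If $\sigma(x)>0$, the noiseless pattern at the query $0$ lies in $U$, and each bit differs from it with probability at most $e^{-\sigma(x)}/2$. Thus $h(0,x)\le2e^{-\sigma(x)}$ for all $x$.

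**Lemma 6.1.** *For $t>0$, we have $s_t(x)\le\min\{2t,\ \sigma(x)+\|x\|/2\}$. If $t\ge\|x\|$, then $s_t(x)\le0$.*

*Proof.* The bound $2t$ is immediate. Consider the patterns that attain $c$ at $-t$ and at $t$. If they differ, some coordinate $j$ is $1$ at $-t$ and $0$ at $t$. It contributes at least $(x_j+t)+(t-x_j)=2t$, so $s_t\le0$.

Otherwise we may assume by reflection that both patterns are $100$. Put $\alpha_1=\min(t,-u)$, $\alpha_2=\min(t,v)$ and $\alpha_3=\min(t,w)$. Then $c(-t,x)\ge t-\alpha_1$ and $c(t,x)\ge2t-\alpha_2-\alpha_3$. Therefore
$$s_t\le\alpha_1+\alpha_2+\alpha_3-t\le\|x\|-t .$$
The smallest $\alpha_j$ is at most $\sigma(x)$. The other two have sum $A\le\min(2t,\|x\|)$, so $A-t\le A/2\le\|x\|/2$. ∎

Put $\eta=(r-1/2)/2$, $\rho=1+2/\eta$, and $t_j=10\rho^j$ for $j=1,\dots,q$. Take $m=0$, the stream $\pm t_1,\dots,\pm t_q,0$, and the output $\bot^{2q}\top$.

By Lemma 6.1, only scales $t_j<\|x\|$ contribute positively to $\sum_js_{t_j}(x)$. The largest of them contributes at most $\sigma(x)+\|x\|/2$. The others contribute at most $2\|x\|/(\rho-1)=\eta\|x\|$ in total. Since $1/2+\eta=r-\eta$,
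$$P\le2(r/2)^3\,4^q\,e^{-2\sum_jt_j}\int e^{-\eta\|x\|}\,dx=O\!\left(4^qe^{-2\sum_jt_j}\right).$$

Now replace each $t_j$ by $t_j-9\ge1$, and let $\hat P$ be the new probability of the same output. For $x\in[-1,1]^3$ and $t\ge1$, (1) gives $g(\pm t,x)\ge e^{-t-1}/8$ and $h(0,x)\ge e^{-3}/8$. Therefore
$$\hat P=\Omega\!\left((8e)^{-2q}\,e^{18q-2\sum_jt_j}\right),\qquad\text{so}\qquad\log(\hat P/P)\ge10q-O(1).$$
The two streams are at distance $9$. Take $q=\min\{\lfloor(n-1)/2\rfloor,\lfloor\log_\rho(R/10)\rfloor\}$. Lemma 3.1 gives $L(n,R)=\Omega(\varepsilon\min\{n,\log R\})$. Letting $R$ grow gives $L(n)=\Omega(\varepsilon n)$, which completes the proof of Theorem 2.4. ∎

## 7 Two Thresholds

We prove Theorem 2.6. Write $x=(u,v)$. A check with query $z_0$ passes with probability $F(d(z_0-u))\,F(d(v-z_0))$.

For a given output, let $W$ and $H$ collect the steps that remain in either loop. Let $\psi$ collect the threshold density, the check and the at most two loop exits. Then $\log\psi$ is $\lambda$-Lipschitz in $x$ with $\lambda=d+3$, and $O(1)$-Lipschitz in the inputs. Lemma 3.1 therefore holds with different constants. In particular, $L(n)=O(\varepsilon n)$.

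**Privacy for $d\ge4$.** If the check is not passed, then $H=0$, so assume it is passed. Suppose $t=u-v>0$, and exchange $u$ and $v$. This has the following effects.

- The probability of passing the check grows by a factor of at least $e^{dt}$.
- The factors of the first loop, including its exit, are unchanged.
- The probabilities of remaining in the second loop increase.
- The threshold density and the exit from the second loop together lose a factor of at most $e^{3t}$.

Hence $(\psi W)(v,u)\ge e^t(\psi W)(u,v)$. Integrating gives $\mathbb Ee^{(u-v)^+}\le2$. So $\tau=\lceil(u-v)^+\rceil$ has bounded expectation.

For integers $j\ge0$ let $\xi_j=(-1,2j+3)$, and put $x'=x+\xi_\tau$. This shift at least doubles the odds of remaining in the second loop.

In the first loop, the odds of remaining are $o_1+o_2+o_1o_2$, where $o_j$ denotes the odds of $b_j=0$. We have $o_1\le e^{2\tau}o_2$, $o_1'\ge e^{-2}o_1$ and $o_2'\ge e^{2\tau+3}o_2$. It follows that $o_2'\ge2(o_1+o_2)$ and $o_1'o_2'\ge2o_1o_2$, so these odds also double. By (5),
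$$\frac{H(x)}2\le\log\frac{W(x+\xi_\tau)}{W(x)}\le\lambda\|\xi_\tau\|+\tau+\log\sum_{j\ge0}e^{-\lambda\|\xi_j\|-j}\,\frac{W(x+\xi_j)}{W(x)} .$$
As in Lemma 3.2, the sum has expectation at most $\sum_je^{-j}$. Jensen's inequality gives $\mathbb EH=O(1)$, so $T_d$ is private.

**Linear loss for $d<1$.** Take $m=(0,-\Lambda)$ and $z_0=0$, and condition on passing the check. Then $u$ and $v$ are independent, and the law of $u$ has a positive density that does not depend on $\Lambda$.

The density of $v$ is proportional to $e^{-|v+\Lambda|}F(dv)$. This function has total mass $\Omega(e^{-d\Lambda})$, but only mass $O(e^{-\Lambda})$ to the right of any fixed point. Thus $v\to-\infty$ in probability as $\Lambda\to\infty$. In the limit, $b_2=1$ at every later step.

Now supply $q$ queries $-T$ that remain in the first loop, one query $0$ that exits it, and $q$ queries $T$ that remain in the second loop. The conditional probability of this output tends to the mean over $u$ of
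$$F(u+T)^q\,F(-u)\,F(T-u)^q .$$
For $T=0$, this mean is at most $4^{-q}$. For $T=2$, restricting to $|u|\le1$ shows that it is $\Omega(F(1)^{2q})=\Omega(0.6^q)$. The check has the same probability on both streams. Taking $q=\lfloor n/2\rfloor-1$, Lemma 3.1 gives $L(n)=\Omega(\varepsilon n)$. ∎
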